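\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\Rs}{\mathcal{R}^{\star}}

\title{The price of corruption in locally private stochastic linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

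\begin{document}
\maketitle

\begin{abstract}
We consider $d$-dimensional stochastic linear bandits in which each reward is
released under $\eps$-\emph{local differential privacy} and is then overwritten
by an adversary with probability $\alpha$. Charisopoulos, Esfandiari and Mirrokni
bounded the regret due to corruption by $T\max\{\sqrt{\alpha d},\alpha d\}(1+1/\eps)$,
up to logarithms. Methods for misspecified bandits lead to $\alpha T\sqrt d\,(1+1/\eps)$.
We give an algorithm that uses logarithmically many batches, does not know
$\alpha$, and replaces the factor $\sqrt d$ by one that decreases from
$O(\sqrt d)$ to $O(1)$ as $\alpha^2T$ grows. Together with our lower bounds, this
determines the minimax regret within a factor $O(\sqrt{\log d})$, uniformly in
the horizon, the number of actions, $\alpha$ and $\eps$. The best possible factor
is governed by low-rank approximations of the identity matrix. We also find,
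up to logarithms, the cost of not knowing $\alpha$.
\end{abstract}

\section{Introduction}
In a linear bandit, a learner repeatedly selects a feature vector and receives a
noisy reward whose mean is linear in that vector. Her \emph{regret} is the reward
she loses by not selecting the best vector every time. Linearity lets her judge
many actions after trying only a few.

When rewards come from people, three difficulties arise. Users may not trust
the learner, so they randomize what they report. Some reports may be faulty or
forged. Finally, the learner can often revise her plan only a few times.
The first two difficulties reinforce each other. Privacy weakens the signal in
honest reports but places no limit on forged ones, and the resulting bias is
amplified when the learner extrapolates to actions she has not tried.

Charisopoulos, Esfandiari and Mirrokni~\cite{CEM23} gave the first policy that
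handles all three difficulties. It needs an upper bound on the corruption
probability, and they asked for a policy that does not. In this paper we give
such a policy, with smaller regret, and we determine how much amplification is
unavoidable. The rest of this section states the problem and the results, and
compares them with earlier work.

\subsection{Problem formulation and provable guarantees}
Let $K\ge d\ge2$, and let $\cA\subset\R^d$ be a set of at most $K$ actions.
Playing $a\in\cA$ produces a fresh reward in $[-1,1]$ with mean $\ip{a,\ts}$,
where the unknown vector $\ts$ belongs to
$\Theta:=\{\theta:\max_{a\in\cA}|\ip{a,\theta}|\le1\}$. The regret after $T$ rounds is
\[
  R_T:=\sum_{t=1}^T\Delta(a_t),\qquad \Delta(a):=\max_{b\in\cA}\ip{b-a,\ts}.
\]
The Laplace noise in~\cite{CEM23} is calibrated to the same range of rewards.
Unbounded subgaussian rewards are treated in Remark~\ref{rem:ext}.

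\paragraph{Batched observations.}
The learner fixes all the actions of a batch before seeing any of its feedback.
Our lower bounds allow batches of size one.

\paragraph{Differential privacy.}
Every reward may belong to a different client; this is Model (M1) of~\cite{CEM23}.
\begin{definition}[Local differential privacy]
A policy is $\eps$-LDP if the client of round $t$ releases its reward $r_t$ only
through a report drawn from $Q_t(\cdot\mid r_t)$, where
$Q_t(O\mid r)\le e^{\eps}Q_t(O\mid r')$ for all $r,r'$ and all events $O$.
The learner may choose $Q_t$ using earlier feedback.
\end{definition}
Throughout, we write
\[
  \sigma:=\frac{e^\eps+1}{e^\eps-1}\asymp 1+\frac1\eps ,
\]
with $\sigma=1$ in the non-private case $\eps=\infty$.

\paragraph{Robustness.}
Each report is handed to an adversary independently with probability $\alpha$.
The adversary substitutes any value it likes. It knows $\ts$ and everything that
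has happened up to the end of the current batch.

\medskip
The main theorem of~\cite{CEM23} (Theorem~1.1 there) gives
\begin{equation}\label{eq:cem}
  \E[R_T]=\tilde O\Big(\sigma\big[\sqrt{dT}+T\max\{\sqrt{\alpha d},\alpha d\}\big]\Big).
\end{equation}
To state our bounds, define for $x\ge0$
\[
  h(x):=\min\{d,\ \log\max\{d,x\}\},\qquad
  \kb_d(x):=\sqrt{\frac{d}{h(x)}\log\frac{ed}{h(x)}}.
\]
Then $h(K)=\min\{d,\log K\}$. The factor $\kb_d(x)$ is always $O(\sqrt d)$, and it
equals $1$ for $x\ge e^d$.

\begin{theorem}[Informal]\label{thm:i1}
A polynomial-time $\eps$-LDP algorithm with $O(\log T)$ batches, which knows neither
$\alpha$ nor $T$, achieves
\[
  \E[R_T]=O\Big(\sigma\big[\sqrt{d\,h(K)\,T}+\alpha T\,\kb_d(\alpha^2T)\big]\Big).
\]
\end{theorem}
No logarithms are hidden here. The corruption term is smaller than that
of~\eqref{eq:cem} by a factor of order at least $\max\{\sqrt d,1/\sqrt\alpha\}$.

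\begin{theorem}[Informal]\label{thm:i2}
For all $d,K,T,\alpha,\eps$, the minimax regret is within a factor $O(\sqrt{\log d})$ of
\begin{equation}\label{eq:Phi}
  \Phi:=\min\Big\{T,\ \sigma\Big[\sqrt{d\,h(K)\,T}+\alpha T
  +\min\big\{\sqrt{KT},\ \alpha T\,\kb_d(\alpha^2T)\big\}\Big]\Big\}.
\end{equation}
It is of order exactly $\Phi$ if $K\ge e^d$ and $\alpha^2T$ is either at most
polynomial or at least exponential in $d$.
\end{theorem}
The term $\sqrt{KT}$ is irrelevant when $K\ge d\alpha^2T$. In that range,
Theorem~\ref{thm:i1} attains $\Phi$ without knowing $\alpha$. For smaller action
sets this can be impossible.

\begin{theorem}[Informal]\label{thm:i3}
Let $M\ge d\,h(K)$. Among policies whose regret is $O(\sigma\sqrt{MT})$ without
corruption, the best possible corruption term is, up to logarithmic factors and
the trivial cap $T$,
\[
  \sigma\Big[\alpha T+\min\big\{\alpha T\sqrt d,\ K\sqrt{T/M}\big\}\Big].
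\]
\end{theorem}

\subsection{Related work}
\paragraph{Privacy together with corruption.}
Hanna et al.~\cite{HGFD22} study private linear bandits without corruption.
Cheu, Smith and Ullman~\cite{CSU21} showed that manipulating an $\alpha$ fraction of
locally private reports can cause errors of order $\alpha/\eps$, and Zhou and
Zhang~\cite{ZZ24} analyze this effect for unstructured multi-armed bandits.
Chen and Rakhlin~\cite{CR25} develop general complexity measures for robust and for
private decision making. We know of no earlier lower bound for our problem that
captures the joint role of $d$, $\alpha$ and $\eps$.

\paragraph{Corrupted and misspecified linear bandits.}
The strongest competing bounds come from the non-private literature, since
randomized response turns corruption into a bias $\zeta=O(\alpha\sigma)$.
The closest work is by Lattimore, Szepesv\'ari and Weisz~\cite{LSW20}. They prove
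regret $O(\sqrt{dT\log(KT)}+\zeta T\sqrt d\log T)$, without the last logarithm if
$\zeta$ is known. Foster et al.~\cite{FGMZ20} obtain
$O(d\sqrt T\log T+\zeta T\sqrt d)$ for unknown $\zeta$, and Liu et al.~\cite{LTWW24}
obtain the factor $\sqrt d$ for a known cumulative budget.

The factor $\sqrt d$ is known to be optimal up to logarithms of $K$ and
$T$~\cite{DKWY20,LSW20}. Our gain over these bounds lies within those logarithms:
we save a factor $\sqrt d/\kb_d(\alpha^2T)$, which grows with the horizon up to
$\sqrt d$, and we remove $\log T$ from the uncorrupted term. To our knowledge the
resulting bound is new even without privacy. A trade-off between linear and
unstructured regret of the type in Theorem~\ref{thm:i3} appears
in~\cite[Theorem~24.4]{LS20} and~\cite{CDP20}. We add the dependence on $\alpha$ and
$\eps$, and attain it with few batches.

\paragraph{Techniques we build on.}
Re-estimating all gaps, instead of discarding actions, is an idea of Gupta, Koren and
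Talwar~\cite{GKT19}. The coresets of Definition~\ref{def:core} are used
in~\cite{LSW20} to characterize noiseless estimation. Barvinok~\cite{Bar14} constructs
them by tensor lifting, and Milo~\cite{Mil26} derives Barvinok's bound from a rank
inequality for triangular matrices. Our lower bounds combine the nearly orthogonal
actions of~\cite{DKWY20,LSW20} with the reduction of a private channel to randomized
response~\cite{KOV15}, used as in~\cite{CSU21}.

\subsection{Notation}
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants,
and $x_+:=\max\{x,0\}$. For finite $S\subset\R^d$ we put
$\|u\|_S:=\max_{a\in S}|\ip{a,u}|$.

\subsection{Coresets and G-optimal designs}\label{sec:core}
We use the following form of the Kiefer--Wolfowitz theorem
(\cite[Lemma~3.9]{Tod16}; see also~\cite[Section~4]{LSW20}). For any finite
$S\subset\R^d$, one can compute in polynomial time a distribution $\pi$ on $S$ with
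\begin{equation}\label{eq:design}
  \max_{x\in S}x^\top V^{-1}x\le 2d,\qquad |\mathrm{supp}(\pi)|\lesssim d\log d,
  \qquad\text{where } V:=\sum_a\pi(a)aa^\top .
\end{equation}
The inverse is taken on the span of $S$.

\begin{definition}[Coreset]\label{def:core}
A set $\cC\subseteq S$ is a \emph{$\lambda$-coreset} of $S$ if
$\|u\|_S\le\lambda\|u\|_{\cC}$ for all $u\in\R^d$.
\end{definition}
The support of $\pi$ is a $\sqrt{2d}$-coreset. Larger coresets do better, by an
amount that the next quantity measures.

\begin{definition}[Amplification factor]
For $x\ge0$ let $N=\max\{2d,\lfloor x\rfloor\}$, and define $\kappa_d(x)$ by
\[
  \frac1{\kappa_d(x)}:=\min\Big\{\max_{i\ne j}|A_{ij}|\ :\ A\in\R^{N\times N},\
  \mathrm{rank}\,A\le d,\ A_{ii}=1\text{ for all }i\Big\}.
\]
\end{definition}
The minimum exists by compactness, and $\kappa_d$ is nonincreasing. The following
estimates are known~\cite{Alo09,DeV07}. We prove them in Appendix~\ref{app:core} in
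the form we need.

\begin{lemma}\label{lem:kappa}
For all $x\ge0$ and all integers $s\ge2$,
\[
  1\le\kappa_d(x)\le\sqrt{2d},\qquad
  \sqrt{d/h(x)}\lesssim\kappa_d(x)\lesssim\kb_d(x),\qquad
  \kappa_d(d^s)\ge\frac{\sqrt d}{8s}.
\]
The lower bounds are witnessed by Gram matrices of unit vectors.
\end{lemma}
A matrix attaining $\kappa_d(N)$ will give a hard bandit instance. Part (b) below
is a converse, and it is the reason that $\kappa_d$ also appears in our upper bound.

\begin{lemma}\label{lem:core}
Let $S\subset\R^d$ be finite and let $N\ge2d$ be an integer. Then $S$ has
\begin{enumerate}
\item[(a)] a $2$-coreset of size at most $5^d$;
\item[(b)] a $\kappa_d(N)$-coreset of size $O(N^4)$;
\item[(c)] a $\lambda(N)$-coreset of size $O(N^4)$ that is computable in time
polynomial in $|S|$ and $N$. Here $\lambda(N)\in[1,\sqrt{2d}]$ is nonincreasing,
does not depend on $S$, and satisfies $\lambda(N)\lesssim\kb_d(N)$.
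\end{enumerate}
\end{lemma}

\section{Algorithm and main results}\label{sec:alg}
Clients use randomized response. Given a reward $r$, a client reports $\sigma$ with
probability $(1+r/\sigma)/2$ and $-\sigma$ otherwise. This report has mean $r$. It is
$\eps$-LDP because $(1+1/\sigma)/(1-1/\sigma)=e^\eps$. The learner reads any other
message as $\sigma$, so the value $y_t$ that she records lies in $\{\pm\sigma\}$.

\subsection{Our approach}
A first attempt is to run arm elimination on these reports. Corruption biases each
report by at most $2\alpha\sigma$, and least squares on a G-optimal design can
multiply this bias by $\sqrt d$. A larger coreset lowers the multiplier, but it is
affordable only if its actions are measured coarsely. The right accuracy is about
$\alpha\sigma$, which the learner does not know. Moreover, she may discard the best
action before a large coreset becomes affordable.

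We therefore keep all actions and work at all accuracies at once. In each batch,
level $j$ consists of the actions whose estimated gap is at most $2^j$ times the
current target accuracy. Measuring an action at the scale of level $j$ takes a
number of plays proportional to $4^{-j}$, and each play has regret proportional to
$2^j$. Level $j$ can thus afford a coreset of size $2^{j/2}$, and the total cost is
still a convergent series. One linear program fits all the measurements, and its
solution obeys the guarantee of every level simultaneously. The best level is
chosen only in the analysis.

\subsection{Robust linear regression with fixed designs}\label{sec:reg}
\begin{definition}[Probe]
A \emph{probe} for $S\subseteq\cA$ with distortion $\lambda$ and precision $m$ is a
list $(a_t)$ of actions from $S$, together with $q$ weight vectors $c=(c_t)$, such that
\[
  \|c\|_1\le1,\qquad \|c\|_2^2\le\frac1m,\qquad
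  \|u\|_S\le\lambda\max_c|\ip{v_c,u}|\ \text{ for all }u,
  \quad\text{where } v_c:=\sum_tc_ta_t .
\]
\end{definition}
A \emph{coreset probe} plays each element of a $\lambda$-coreset $\cC$ exactly $m$
times. It has one weight vector for each element, which averages the plays of that
element. It has distortion $\lambda$, $q=|\cC|$ and length $qm$. Least squares gives
a second kind, which we call a \emph{design probe}.

\begin{lemma}\label{lem:probe}
For each integer $m\ge1$, every nonempty $S\subseteq\cA$ has a probe with distortion
$\sqrt{8d}$, precision $m$ and length at most $m+O(d\log d)$. Its number of weight
vectors does not depend on $m$ and satisfies $q\le\min\{K,5^d\}$.
\end{lemma}

Suppose that a batch contains several probes, each with a \emph{tolerance} $\tau>0$.
Write $\tau_c$ for the tolerance of the probe that contains $c$. Our estimate
solves the linear program
\begin{equation}\label{eq:lp}
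  \hth\in\arg\min_{\theta\in\Theta}\ \max_c
  \Big\{\Big|\sum_tc_ty_t-\ip{v_c,\theta}\Big|-\tau_c\Big\},
\end{equation}
where $c$ ranges over the weight vectors of all the probes. In analyzing the
algorithm we allow the mean reward of each action $a$ to differ from $\ip{a,\ts}$ by
at most $\zeta$, and we set $\beta:=2\alpha\sigma+\zeta$. Our main model has $\zeta=0$.

\begin{proposition}\label{prop:reg}
Suppose that every probe satisfies $\Lambda:=m\tau^2/(8\sigma^2)\ge1$. There is a
random variable $X\ge0$ such that, for every probe,
\[
  \|\hth-\ts\|_S\le2\lambda(\tau+\beta+X).
\]
Moreover, conditionally on earlier batches,
$\E[X]\le\sum_{\mathrm{probes}}2q\tau e^{-\Lambda}$.
\end{proposition}
The proofs are in Appendix~\ref{app:reg}. Algorithm~\ref{alg} applies this estimator
once per batch. Its parameter $M$ sets the regret that the learner accepts when
there is no corruption.

\begin{algorithm}[ht]
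\caption{Multiscale probing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cA$, $\eps$, and $M\ge d\,h(K)$ (by default $M=d\,h(K)$).
\STATE Set $\hth_0:=0$ and $n_0:=\lceil C_0\sigma^2M\rceil$, with $C_0$ from
Lemma~\ref{lem:cost}.
\FOR{$\ell=0,1,2,\dots$ until the rounds run out}
\STATE Set $n_\ell:=4^\ell n_0$, $w_\ell:=2^{1-\ell}$ and
$\hD_\ell(a):=\max_{b\in\cA}\ip{b-a,\hth_\ell}$.
\FOR{$j=0,\dots,\ell$}
\STATE Set $g_j:=2^jw_\ell$ and $S_j:=\{a\in\cA:\hD_\ell(a)\le g_j\}$.
Schedule these probes for $S_j$:
\STATE \quad(i) a design probe;
\STATE \quad(ii) if $N_j:=\lfloor2^{j/8}\rfloor\ge2d$, the coreset probe from
Lemma~\ref{lem:core}(b) with $N=N_j$;
\STATE \quad(iii) if $2^j\ge(K\log K)/M$, the coreset probe with $\cC=S_j$ and $\lambda=1$.
\STATE Give each of them $\tau:=g_j/(64\lambda)$ and
$m:=\lceil8\sigma^2\tau^{-2}\log(4^{j+1}qd)\rceil$.
\ENDFOR
\STATE Play one batch of length $n_\ell$: all the probes, then copies of an action
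with $\hD_\ell(a)=0$.
\STATE Compute $\hth_{\ell+1}$ from this batch by~\eqref{eq:lp}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Robust differentially private bandits}\label{sec:bandits}
We first note that the probes fit into their batch and have small estimated regret.
Proofs omitted from this section are in Appendix~\ref{app:bandits}.

\begin{lemma}\label{lem:cost}
Let $P_j$ be the total length of the level-$j$ probes in batch $\ell$. There is a
universal constant $C_0$ with $\sum_j2^jP_j\le C_0\sigma^2M4^\ell$. Consequently
$\sum_jP_j\le n_\ell$, and the actions of batch $\ell$ satisfy
$\sum_t\hD_\ell(a_t)\le n_\ell w_\ell$.
\end{lemma}

Let $\lambda_j$ be the least distortion among the probes that rules (i)--(iii)
prescribe at level $j$. It is one of $\sqrt{8d}$, $\kappa_d(N_j)$ and $1$. It does not
depend on $\ell$, and it is nonincreasing in $j$. Define
\[
  B_\ell:=\min_{j\ge0}\{2^jw_\ell+2\lambda_j\beta\},\qquad
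  E_\ell:=\max_{a\in\cA}\big\{|\ip{a,\hth_\ell-\ts}|-\tfrac12\Delta(a)\big\}\ge0 .
\]
The regret analysis rests on two facts.

\paragraph{Fact 1: Estimated gaps track true gaps.}
Let $\mu^\star=\max_b\ip{b,\ts}$. Every action $b$ has
$\ip{b,\hth_\ell}\le\mu^\star-\Delta(b)/2+E_\ell$, and an optimal one has
$\ip{b,\hth_\ell}\ge\mu^\star-E_\ell$. Thus $\max_b\ip{b,\hth_\ell}$ is within
$E_\ell$ of $\mu^\star$, and
\begin{equation}\label{eq:f1}
  |\hD_\ell(a)-\Delta(a)|\le\tfrac12\Delta(a)+2E_\ell\qquad\text{for all }a\in\cA .
\end{equation}

\paragraph{Fact 2: Old errors decay geometrically.}
Let $X_\ell$ be the variable of Proposition~\ref{prop:reg} in batch $\ell$. Each level
has at most three probes, so
\[
  \E[X_\ell]\le\sum_{j\ge0}6\cdot\frac{2^jw_\ell}{64}\cdot\frac1{4^{j+1}d}\le\frac{w_\ell}{d}.
\]
Fix $a$, let $j$ attain the minimum in $B_\ell$, and suppose first that $j\le\ell$.
Since $S_\ell=\cA$, there is a least level $i\ge j$ with $a\in S_i$. It satisfies
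$g_i\le\max\{g_j,2\hD_\ell(a)\}$ and $\lambda_i\le\lambda_j\le\sqrt{8d}$. By
Proposition~\ref{prop:reg},
\[
  |\ip{a,\hth_{\ell+1}-\ts}|\le\frac{g_i}{32}+2\lambda_i(\beta+X_\ell)
  \le\frac{\hD_\ell(a)}{16}+B_\ell+6\sqrt d\,X_\ell .
\]
If $j>\ell$, the final bound still holds, since the left side is at most $2\le B_\ell$.
By~\eqref{eq:f1}, $\hD_\ell(a)/16\le\Delta(a)/2+E_\ell/8$. Also
$6\sqrt d\,\E[X_\ell]\le5w_\ell\le5B_\ell$. Therefore
\begin{equation}\label{eq:f2}
  \E[E_{\ell+1}]\le\tfrac18\E[E_\ell]+6B_\ell .
\end{equation}

\subsection{Regret of the algorithm}
\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $\eps$-LDP and uses at most $2+\log_4T$ batches. For every
$\alpha$ and $T$,
\begin{equation}\label{eq:upper}
  \E[R_T]\lesssim\sigma\Big[\sqrt{MT}+\alpha T+\min\Big\{\alpha T\,
  \kappa_d\big((\alpha^2T/M)^{1/16}\big),\ K\log K\sqrt{T/M}\Big\}\Big].
\end{equation}
In particular, with the default value of $M$,
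\begin{equation}\label{eq:default}
  \E[R_T]\lesssim\sigma\Big[\sqrt{d\,h(K)\,T}+\alpha T\,\kappa_d\big((\alpha^2T)^{1/32}\big)\Big]
  \lesssim\sigma\Big[\sqrt{d\,h(K)\,T}+\alpha T\,\kb_d(\alpha^2T)\Big].
\end{equation}
If rule (ii) uses Lemma~\ref{lem:core}(c), the running time is polynomial in $K$ and
$T$, and the same bounds hold with $\kb_d$ in place of $\kappa_d$.
\end{theorem}

\begin{remark}\label{rem:ext}
The proof depends on $\alpha$ only through $\beta$. This has two consequences.

First, under misspecification $\zeta$ the theorem holds with $\alpha+\zeta/(2\sigma)$
in place of $\alpha$. Without privacy or corruption, the regret is
$O(\sqrt{d\,h(K)\,T}+\zeta T\,\kb_d(\zeta^2T))$ for unknown $\zeta$.

Second, suppose that rewards are $\ip{a,\ts}+\eta$, where $\eta$ is centered and
$\Pr(|\eta|>x)\le2e^{-x^2/2}$. Given $T$, clients clip their rewards to $[-b,b]$ with
$b=1+\sqrt{2\log(eT)}$ and divide by $b$. Clipping moves each mean by at most
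$\int_{b-1}^\infty2e^{-x^2/2}dx\le1/T$. Taking $\zeta=1/T$ adds only $O(\sqrt d)$
to~\eqref{eq:oracle} below. Hence \eqref{eq:upper} and~\eqref{eq:default} hold with
an extra factor $b$.
\end{remark}

\subsection{Lower bounds}
For an action set $\cA$, consider the least worst-case expected regret of an
$\eps$-LDP policy that knows $\alpha$ and $T$ and may use any number of batches.
Let $\Rs$ be the supremum of this quantity over all $\cA\subset\R^d$ with $|\cA|\le K$.

\begin{theorem}\label{thm:lower}
For all $K\ge d\ge2$ and all $T,\alpha,\eps$,
\[
  \Rs\gtrsim\min\bigg\{T,\ \sigma\bigg[\sqrt{\frac{d\,h(K)\,T}{\log(ed/h(K))}}+\alpha T
  +\min\big\{\sqrt{KT},\ \alpha T\,\kappa_d(d\alpha^2T)\big\}\bigg]\bigg\}.
\]
If $\kappa_d$ is replaced by one of its lower bounds from Lemma~\ref{lem:kappa}, the
hard instances can be chosen with $\|a\|_2\le1$ and $\|\ts\|_2\le1$, as in~\cite{CEM23}.
\end{theorem}

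\begin{corollary}\label{cor}
With $\Phi$ as in~\eqref{eq:Phi}, we have $\Phi/\sqrt{\log d}\lesssim\Rs\lesssim\Phi$.
Let $s\ge1$ be an integer. If $K\ge e^d$, and either $\alpha^2T\le d^s$ or
$\alpha^2T\ge e^{d/s}$, then $\Rs\asymp\Phi$ with constants depending only on $s$.
\end{corollary}

When the number of actions is unrestricted, Theorems~\ref{thm:upper}
and~\ref{thm:lower} give
\[
  \min\Big\{T,\ \sigma\big[d\sqrt T+\alpha T\,\kappa_d(d\alpha^2T)\big]\Big\}
  \lesssim\sup_K\Rs\lesssim
  \sigma\big[d\sqrt T+\alpha T\,\kappa_d\big((\alpha^2T)^{1/32}\big)\big].
\]
The two arguments of $\kappa_d$ have comparable values of $h$. So any sharper estimate
of $\kappa_d(x)$ in terms of $d$ and the order of $h(x)$ transfers directly to the
regret. The gap in Lemma~\ref{lem:kappa} is the logarithmic gap in Alon's rank
bound~\cite{Alo09}, which to our knowledge is still open; see~\cite{Mil26}.

Our last result shows that the trade-off in $M$ in~\eqref{eq:upper} is necessary, up
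to factors of $\log K$.

\begin{theorem}\label{thm:adapt}
Let $K\ge d\ge1+16\log K$. There is a set of $K$ unit vectors in $\R^d$ with the
following property for all $M>0$ and all $T,\alpha,\eps$. If an $\eps$-LDP policy has
$\E[R_T]\le\sigma\sqrt{MT}$ on every uncorrupted instance, then on some instance with
corruption probability $\alpha$ it has
\[
  \E[R_T]\gtrsim\min\Big\{T,\ \sigma\alpha T\sqrt{d/\log K},\ \sigma K\sqrt{T/M}\Big\}.
\]
\end{theorem}
For example, take $d$ large, $K=d^2$, $T\ge\sigma^2d^3$ and $\alpha=d/\sqrt T$. Then
$\Rs\lesssim\sigma d\sqrt T$. However, every policy with uncorrupted regret
$O(\sigma\sqrt{dT\log d})$ incurs $\Omega(\sigma d^{3/2}\sqrt{T/\log d})$ at this $\alpha$.

\section{Conclusion}
We gave a batched, locally private policy for linear bandits whose regret due to
corruption is $O(\sigma\alpha T\,\kb_d(\alpha^2T))$ and which needs no bound on
$\alpha$. We also determined the minimax regret within $O(\sqrt{\log d})$, and showed
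when ignorance of $\alpha$ is costly.

Two questions remain. The first is to remove the factor $\sqrt{\log d}$. For the
corruption term this calls for sharper estimates of $\kappa_d$. The second concerns
Model (M2) of~\cite{CEM23}, in which a client may aggregate several rewards before
privatizing them. Our policy can be run in that model, but it does not exploit
aggregation, and our lower bounds do not cover it.

\appendix

\section{Proofs from Section~\ref{sec:core}}\label{app:core}
For an integer $N\ge d$, write $h=h(N)$, $y=\log(ed/h)\ge1$ and $z=h/(8y)$. Put
$k(N):=\max\{1,\lfloor z\rfloor\}$. This is nondecreasing in $N$. The function
$x\mapsto x\log(4ed/x)$ increases on $(0,d]$, and its value at $z$ is
$z(y+\log(32y))\le h\le\log N$. Hence $k=k(N)$ satisfies
\begin{equation}\label{eq:k}
  k\gtrsim\frac{h(N)}{\log(ed/h(N))},\qquad k\le\frac d2,\qquad
  (4ed/k)^k\le N\ \text{ if }k\ge2 .
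\end{equation}
Let $D=\binom{d+k-1}{k}$ be the number of monomials of degree $k$ in $d$ variables.
We have $D\le d^k$ and $D\le(2ed/k)^k$. So for $N\ge2d$,
\begin{equation}\label{eq:D}
  2D\le N,\qquad
  (2D)^{1/(2k)}\le\lambda(N):=\min\{\sqrt{2d},\sqrt{4ed/k}\}\lesssim\kb_d(N).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:kappa}}
\begin{proof}
Let $N=\max\{2d,\lfloor x\rfloor\}$, so that $h(N)\asymp h(x)$. Let $A$ be an
$N\times N$ matrix of rank at most $d$ with unit diagonal and off-diagonal entries
bounded by $\rho$. Its entrywise $k$-th power $A'$ has rank at most $D$. Therefore
\[
  N^2=(\mathrm{tr}A')^2\le D\|A'\|_F^2\le D(N+N^2\rho^{2k}).
\]
By~\eqref{eq:D}, $\rho^{2k}\ge1/(2D)$. Thus $\kappa_d(x)\le\lambda(N)$, which gives both
upper bounds.

The all-ones matrix shows that $\kappa_d\ge1$. Next, draw $N$ independent uniform
vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner
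product exceeding $2\sqrt{\log N/d}$ in absolute value with probability at most
$2/N^2$. There are fewer than $N^2/2$ pairs, so $\kappa_d(x)\ge\frac12\sqrt{d/\log N}$.
These two bounds give $\kappa_d(x)\gtrsim\sqrt{d/h(x)}$.

The last bound is trivial if $d<16$. Otherwise choose a prime
$p\in[\sqrt d/2,\sqrt d]$. There are $p^{4s}\ge d^s$ polynomials over $\mathbb F_p$ of
degree less than $4s$, and two of them agree at fewer than $4s$ points. The normalized
indicators of their graphs are unit vectors in $\R^{p^2}$ whose inner products lie in
$[0,8s/\sqrt d]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}
\begin{proof}
We may assume that $S$ contains a nonzero vector. Write $\pm S=S\cup(-S)$.

(a) Give the span of $S$ the norm with unit ball $\mathrm{conv}(\pm S)$. Let $\cC$ be a
maximal subset of $S$ with pairwise distances greater than $1/2$. Comparing volumes
gives $|\cC|\le5^d$. Maximality gives $\|u\|_S\le\|u\|_\cC+\frac12\|u\|_S$.

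(b) The argument parallels the bound on fractional domination in terms of independence
in digraphs~\cite{HLNT18}. Put $\rho=1/\kappa_d(N)$. For each $u$ with $\|u\|_S=1$,
choose $a_u\in\pm S$ with $\ip{a_u,u}=1$, and let
$H_u=\{a\in\pm S:\ip{a,u}\ge\rho\}$. Let $U$ be a finite set of such vectors $u$ that
realizes every possible set $H_u$.

Take any distribution $\nu$ on $U$ and independent samples $u_1,\dots,u_N$ from it.
The matrix $(\ip{a_{u_i},u_j})_{i,j}$ has unit diagonal and rank at most $d$. It
therefore always has an off-diagonal entry of absolute value at least $\rho$. By
symmetry and a union bound,
\[
  \Pr\big(|\ip{a_{u_1},u_2}|\ge\rho\big)\ge N^{-2}.
\]
Fixing the best value of $u_1$ and the better sign, we find $a\in\pm S$ with
$\nu\{u:a\in H_u\}\ge\delta:=1/(2N^2)$. Since $\nu$ was arbitrary, the minimax theorem
gives a distribution on $\pm S$ under which every $H_u$ has mass at least $\delta$.

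The $\epsilon$-net theorem~\cite{HW87} states that, for any distribution on a finite
subset of $\R^d$, some $O((d/\delta)\log(d/\delta))$ points of that subset meet every
half-space of mass at least $\delta$. So $O(dN^2\log N)=O(N^4)$ points of $\pm S$ meet
every $H_u$. After changing signs, they form a set $\cC\subseteq S$ with
$\|u\|_\cC\ge\rho$ whenever $\|u\|_S=1$.

(c) We use the lifting of~\cite{Bar14}. Map each $a\in S$ to its vector of $D$ monomials
of degree $k=k(N)$, and let $\pi$ satisfy~\eqref{eq:design} for the image in $\R^D$.
Since $\ip{a,u}^k$ is linear in the image of $a$, Cauchy--Schwarz gives
$\|u\|_S^{2k}\le2D\sum_a\pi(a)\ip{a,u}^{2k}$. By~\eqref{eq:D}, the support of $\pi$ is a
$\lambda(N)$-coreset of size $O(N\log N)$.
\end{proof}

\section{Proofs from Section~\ref{sec:reg}}\label{app:reg}
\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Take $\pi$ from~\eqref{eq:design}, and play each $a$ in its support
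$m_a=\lceil m\pi(a)\rceil$ times. Let $\cC$ be the $2$-coreset from
Lemma~\ref{lem:core}(a). For each $x\in\cC$, define a weight vector by giving every
play of $a$ the weight
\[
  c_t=\frac{\pi(a)}{m_a\sqrt{2d}}\;x^\top V^{-1}a .
\]
Then $v_c=x/\sqrt{2d}$, so the distortion is $2\sqrt{2d}$. Moreover,
$\sum_a\pi(a)(x^\top V^{-1}a)^2=x^\top V^{-1}x\le2d$. With Cauchy--Schwarz this gives
$\|c\|_1\le1$. With $\pi(a)/m_a\le1/m$ it gives $\|c\|_2^2\le1/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reg}}
\begin{proof}
Condition on earlier batches. Let $\tilde y_t$ be the honest report, $\mu_t$ its mean,
and $Z_t$ the indicator that it is handed to the adversary. Whatever the adversary does,
$|y_t-\tilde y_t|\le2\sigma Z_t$. Since $\|c\|_1\le1$, for each sign $s\in\{\pm1\}$ we get
\[
  s\Big(\sum_tc_ty_t-\ip{v_c,\ts}\Big)\le\beta+W_{c,s},\qquad
  W_{c,s}:=\sum_t\big[sc_t(\tilde y_t-\mu_t)+2\sigma|c_t|(Z_t-\alpha)\big].
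\]
The summands of $W_{c,s}$ are independent and centered, and they lie in intervals of
length $4\sigma|c_t|$. Hoeffding's inequality gives
$\Pr(W_{c,s}>\tau z)\le e^{-\Lambda z^2}$ for $z>0$. Hence
\[
  \E(W_{c,s}-\tau)_+\le\tau\int_1^\infty e^{-\Lambda z}\,dz\le\tau e^{-\Lambda}.
\]
So $X:=\max_{c,s}(W_{c,s}-\tau_c)_+$ satisfies the stated bound in expectation.

The objective of~\eqref{eq:lp} is at most $\beta+X$ at $\ts$, and therefore also at $\hth$.
By the triangle inequality, $|\ip{v_c,\hth-\ts}|\le2(\tau_c+\beta+X)$ for every $c$.
The definition of a probe completes the proof.
\end{proof}

\section{Missing proofs from Section~\ref{sec:bandits}}\label{app:bandits}
\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Every level-$j$ probe has $m\lesssim\sigma^2\lambda^24^{\ell-j}(j+1+\log(qd))$.

For type (i), we have $\log q\le2h(K)$ and $\log2\le\log d\le h(K)$. Its length is
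therefore $O(\sigma^2d\,h(K)(j+1)4^{\ell-j})$. For type (ii), we have $q\lesssim2^{j/2}$,
$d\le2^{j/8}$ and $\lambda^2\le2d$. Its length is therefore
$O(\sigma^2d(j+1)2^{j/2}4^{\ell-j})$. Multiplying by $2^j$ and summing over $j$ gives
$O(\sigma^2M4^\ell)$ for both types.

Let $j_0$ be the least integer $j\ge0$ with $2^j\ge(K\log K)/M$. Then $j_0\lesssim\log K$,
because $M\ge1$. Up to a constant, type (iii) contributes at most
\[
  \sigma^2K4^\ell\sum_{j\ge j_0}(j+\log K)2^{-j}
  \lesssim\sigma^24^\ell\,2^{-j_0}K\log K\le\sigma^2M4^\ell .
\]
Finally, a level-$j$ probe plays only actions with $\hD_\ell\le2^jw_\ell$, and the
remaining plays have $\hD_\ell=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Privacy was checked in Section~\ref{sec:alg}. Let $L$ be the index of the last batch,
which is deterministic. If $L=0$, then $R_T\le2T\le2\sqrt{n_0T}\lesssim\sigma\sqrt{MT}$.
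Otherwise $n_L=4n_{L-1}\le4T$, which also bounds the number of batches.

We have $B_\ell\le2B_{\ell+1}$ and $E_0\le1\le B_0$. By~\eqref{eq:f2} and induction,
$\E[E_\ell]\le16B_\ell$ for all $\ell$. By~\eqref{eq:f1}, $\Delta\le2\hD_\ell+4E_\ell$.
Lemma~\ref{lem:cost} then bounds the expected regret of batch $\ell$ by
\[
  2n_\ell w_\ell+4n_\ell\E[E_\ell]\le66\,n_\ell B_\ell .
\]
Since $n_\ell B_\ell\le\frac12n_{\ell+1}B_{\ell+1}$, the total is at most $132\,n_LB_L$.
Using $n_Lw_L=2\sqrt{n_0n_L}\lesssim\sigma\sqrt{MT}$, we obtain
\begin{equation}\label{eq:oracle}
  \E[R_T]\lesssim\min_{j\ge0}\big\{2^j\sigma\sqrt{MT}+\lambda_j\beta T\big\}.
\end{equation}

It remains to choose $j$, with $\beta=2\alpha\sigma$. Let $x=(\alpha^2T/M)^{1/16}$.
\begin{itemize}
\item If $x<2d$, take $j=0$. By Lemma~\ref{lem:kappa},
$\kappa_d(x)\ge\kappa_d(d^2)\ge\sqrt d/16$, so $\lambda_0\lesssim\kappa_d(x)$.
\item If $x\ge2d$, take $j=\lceil8\log_2x\rceil$. Then $2^j\sqrt{MT}\le2\alpha T$.
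Also $N_j\ge\lfloor x\rfloor\ge2d$, so $\lambda_j\le\kappa_d(x)$.
\item In either case we may instead take $j=j_0$. Then $\lambda_j=1$ and
$2^j\le1+2(K\log K)/M$.
\end{itemize}
This proves~\eqref{eq:upper}.

The default $M$ is at most $d^2$. If $\alpha^2T\ge d^4$, then $x\ge(\alpha^2T)^{1/32}$.
Otherwise $\kappa_d((\alpha^2T)^{1/32})=\kappa_d(2d)$ is the largest value of $\kappa_d$.
In both cases $\kappa_d(x)\le\kappa_d((\alpha^2T)^{1/32})$. Now~\eqref{eq:default} follows
from Lemma~\ref{lem:kappa} and $h(z^{1/32})\asymp h(z)$.

With the coresets of Lemma~\ref{lem:core}(c), the size bound is unchanged, and the
distortions of type (ii) are still nonincreasing and in $[1,\sqrt{2d}]$.
So~\eqref{eq:oracle} holds, and the first two choices above give
$\lambda_j\lesssim\kb_d(x)$. In that case $N_j\lesssim T$, and each batch needs only
polynomially many designs and linear programs of polynomial size.
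\end{proof}

\subsection{What the adversary can simulate}
All the instances below have rewards in $\{\pm1\}$. Fix an $\eps$-LDP policy.

\begin{lemma}\label{lem:sim}
To every $f:\cA\to[-\frac12,\frac12]$ one can associate a law $P_f$ of the learner's
transcript, with expectation $\E_f$, such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\|\ts\|_\cA\le\frac12$ and $|f(a)-\ip{a,\ts}|\le\alpha\sigma/2$ for
all $a$. Then some adversary makes the transcript have law $P_f$. If
$f=\ip{\cdot,\ts}$, then $P_f$ is the law without corruption.
\item[(b)] For all $f,f'$ and every statistic $G$ with values in $[0,T]$,
\[
  \E_{f'}G\le\E_fG+\frac T\sigma\Big(\E_f\sum_{t=1}^T\big(f(a_t)-f'(a_t)\big)^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In round $t$, let $Q_\pm=Q_t(\cdot\mid\pm1)$. By privacy,
$F_\pm:=(e^\eps Q_\pm-Q_\mp)/(e^\eps-1)$ are probability measures. They satisfy
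$Q_\pm=(e^\eps F_\pm+F_\mp)/(e^\eps+1)$. If $\eps=\infty$, take $F_\pm=Q_\pm$.
For $x\in[-1,1]$ put $F[x]:=\frac{1+x}2F_++\frac{1-x}2F_-$. If the reward has mean $\mu$,
the honest report has law $F[\mu/\sigma]$. Define $P_f$ by drawing each report from
$F[f(a_t)/\sigma]$.

(a) There is nothing to do if $\alpha=0$. Otherwise let $\mu=\ip{a_t,\ts}$, and let the
adversary sample from $F[x]$ with $x=\mu/\sigma+(f(a_t)-\mu)/(\alpha\sigma)\in[-1,1]$.
The received report has law $(1-\alpha)F[\mu/\sigma]+\alpha F[x]=F[f(a_t)/\sigma]$.

(b) For $|x|,|x'|\le\frac12$, data processing and the $\chi^2$ bound give
\[
  \mathrm{KL}(F[x]\,\|\,F[x'])\le\frac{(x-x')^2}{1-x'^2}\le\tfrac43(x-x')^2 .
\]
Now apply the chain rule and Pinsker's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
It suffices to prove the bound for each of the three summands separately, capped at $T$.

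\paragraph{The uncorrupted term.}
We use a standard product of multi-armed bandits (compare~\cite[Chapter~24]{LS20}). Let
$k=k(K)$ and $p=\lfloor d/k\rfloor\ge2$. By~\eqref{eq:k} and $K\ge d$, we have $p^k\le K$.
Choose orthonormal vectors $e_{i,s}\in\R^d$ for $i\le k$ and $s\le p$. The actions are
$a_x=k^{-1/2}\sum_ie_{i,x_i}$ for $x\in\{1,\dots,p\}^k$. Let $\ts=\gamma a_v$, where $v$ is
uniformly random and $\gamma=\min\{\frac12,\frac{k\sigma}4\sqrt{p/T}\}$. If $T_{i,s}$ counts
the plays with $x_i=s$, then $R_T=\frac\gamma k\sum_i(T-T_{i,v_i})$.

Fix $i$ and the other coordinates of $v$. Let $f_s$ be the mean reward when $v_i=s$. Then
$f_s(a_x)=f(a_x)+\frac\gamma k\mathbf 1\{x_i=s\}$, where $f$ does not depend on $s$.
By Lemma~\ref{lem:sim} and concavity,
\[
  \frac1p\sum_s\E_{f_s}T_{i,s}\le\frac Tp+\frac{T\gamma}{\sigma k}\sqrt{\frac Tp}\le\frac{3T}4 .
\]
The average regret is thus at least $\gamma T/4\gtrsim\min\{T,\sigma\sqrt{kdT}\}$.
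Now use the lower bound on $k$ in~\eqref{eq:k}.

\paragraph{The term $\alpha T$.}
Let $\cA=\{\pm e_1\}$ and $\ts=\pm\gamma e_1$, with $\gamma=\frac12\min\{1,\alpha\sigma\}$.
For either sign, the adversary can produce $P_f$ with $f=0$. The two expected regrets then
sum to $2\gamma T$.

\paragraph{The amplified term.}
Let $\rho=1/\kappa_d(d\alpha^2T)$. If $\rho>\frac12$, the previous case suffices. Otherwise
put $N=\min\{K,\max\{2d,\lfloor d\alpha^2T\rfloor\}\}\ge2$. Factor an $N\times N$ principal
submatrix of an extremal matrix as $(\ip{b_i,u_j})_{i,j}$, with $b_i,u_j\in\R^d$.
Let $\cA=\{b_1,\dots,b_N\}$ and
\[
  \gamma=\min\Big\{\frac12,\ \frac{\alpha\sigma}{2\rho},\ \frac\sigma4\sqrt{\frac NT}\Big\}.
\]
When $\ts=\gamma u_j$, every action other than $b_j$ has gap at least $\gamma/2$ and mean at
most $\alpha\sigma/2$ in absolute value. The adversary can therefore produce $P_{f_j}$ with
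$f_j=\gamma\mathbf 1_{\{b_j\}}$. Let $T_j$ count the plays of $b_j$, let $f=0$, and choose $j$
with $\E_fT_j\le T/N$. Then
\[
  \E_{f_j}T_j\le\frac TN+\frac{T\gamma}\sigma\sqrt{\frac TN}\le\frac{3T}4,
\]
so the regret is at least $\gamma T/8$. Since $N\ge\min\{K,d\alpha^2T/2\}$ and
$1/\rho\le\sqrt{2d}$, we have $\gamma T\gtrsim\min\{T,\sigma\sqrt{KT},\sigma\alpha T/\rho\}$.

The last argument applies equally to the Gram matrices of Lemma~\ref{lem:kappa}, for which
$b_i=u_i$ are unit vectors. This proves the final claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
The general lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:kappa}, since
$h(d\alpha^2T)\asymp h(\alpha^2T)$ and $\log(ed/h(x))\lesssim\log d$. If $K\ge e^d$, then
$\log(ed/h(K))=1$. If $\alpha^2T\le d^s$, then $\kappa_d(d\alpha^2T)\ge\sqrt d/(8s+8)$, while
$\kb_d\lesssim\sqrt d$. If $\alpha^2T\ge e^{d/s}$, then $\kb_d(\alpha^2T)\le\sqrt{s\log(es)}$.
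These observations give the cases with matching orders.

For the upper bound, we have $R_T\le2T$ and~\eqref{eq:default}. It remains to find a policy
with regret $O(\sigma\sqrt{KT}+\sigma\alpha T)$. Audibert and Bubeck~\cite{AB10} give a
sequential policy for $K$ arms that guarantees
\[
  \max_a\E\sum_{t=1}^T\big(x_t(a)-x_t(a_t)\big)\lesssim\sqrt{KT}
\]
for gains $x_t(a)\in[0,1]$ that may depend on earlier rounds. Run it on the gains
$(1+y_t/\sigma)/2$. For the analysis, draw in each round, for every $a$, the value $y_t(a)$ that
would be recorded if $a$ were played. Its conditional mean is within $2\alpha\sigma$ of
$\ip{a,\ts}$. Hence $\E[R_T]\le O(\sigma\sqrt{KT})+4\alpha\sigma T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}
\begin{proof}
Let $N=K-1\ge2$ and $\rho=2\sqrt{\log K/(d-1)}\le\frac12$. The random construction in
Lemma~\ref{lem:kappa} gives unit vectors $b_1,\dots,b_N$ orthogonal to $b_0:=e_d$, with
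$|\ip{b_i,b_j}|\le\rho$ for $i\ne j$. Let $\cA=\{b_0,\dots,b_N\}$, let $T_j$ count the plays of
$b_j$, and put
\[
  \gamma=\min\Big\{\frac12,\ \frac{\alpha\sigma}{2\rho},\ \frac{\sigma N}{32\sqrt{MT}}\Big\}.
\]
We may assume $\gamma>0$. The uncorrupted instance $\ts=\gamma b_0/2$ has law $P_f$ with
$f=\frac\gamma2\mathbf 1_{\{b_0\}}$. In it, each $b_j$ with $j\ge1$ has gap $\gamma/2$.
By the hypothesis on the policy, some $j\ge1$ satisfies
\[
  \E_fT_j\le\frac1N\min\Big\{T,\ \frac{2\sigma\sqrt{MT}}\gamma\Big\}.
\]
Now let $\ts=\gamma(b_j+b_0/2)$. Every action other than $b_j$ has gap at least $\gamma/2$, and
the adversary can produce $P_{f'}$ with $f'=f+\gamma\mathbf 1_{\{b_j\}}$.
By Lemma~\ref{lem:sim},
\[
  \E_{f'}T_j\le\frac T2+T\sqrt{\frac{2\gamma\sqrt{MT}}{\sigma N}}\le\frac{3T}4 .
\]
The regret on this instance is at least $\gamma T/8$, as claimed.
\end{proof}

\end{document}
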